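# Locally Reweighted Semidefinite Programming Reaches the Kesten–Stigum Threshold for Every Uncertainty Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider clustering $n$ nodes, with independent uniform labels from a fixed number $r$ of clusters, from pairwise observations whose error probabilities are known and i.i.d. We ask whether a choice of weights can make the basic semidefinite relaxation, whose only constraints are $X\succeq0$ and $X_{ii}=1$, reach the sharp threshold for weak recovery. Statistical physics predicts that the unweighted relaxation misses this threshold on sparse graphs.

We give explicit weights under which the relaxation succeeds at any fixed distance above the Kesten–Stigum threshold. The uncertainty distribution is arbitrary and may depend on $n$, so it can mix a few accurate measurements with many inaccurate ones. Each weight is the product of a pair factor and two node factors, computed from neighborhoods of bounded radius. For two clusters the weights depend only on the error probabilities, and the threshold attained is the information-theoretic one. The construction also applies to the ordinary symmetric stochastic block model.

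## 1. Introduction

When pairwise observations differ in reliability, a clustering objective should weight them differently. Chen, Lim and Xu (2014) analyzed a weighted convex relaxation in a model where the observation on the pair $(i,j)$ is wrong with a known probability $P_{ij}$. For two clusters they showed that likelihood weights give exact recovery within a logarithmic factor of their lower bound. The governing quantity is $\mathbb E(1-2P_{ij})^2$.

This leaves open whether a well-weighted relaxation loses anything at all. The most demanding test is *weak recovery*, where one asks only for a clustering correlated with the truth. Here the evidence has been discouraging. The guarantees for the basic relaxation either lose a constant factor or need large degrees. Javanmard, Montanari and Ricci-Tersenghi (2016) predict that on sparse graphs its threshold is strictly worse than the Kesten–Stigum threshold.

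**Our contributions:**

We show that weights can close this gap, provided the weight of a pair may depend on the reliability of nearby pairs. Our results assume uniform labels, fixed $r$ and i.i.d. uncertainties.

- We give a general guarantee for any bounded pairwise score with a small noise floor. The condition is that the signal exceeds the standard deviation, with constant one (Theorem 1).
- With the best score, the basic relaxation achieves weak recovery above the Kesten–Stigum threshold for every sequence of uncertainty distributions (Corollary 1).
- For two clusters, weights fixed *before the observations are seen* achieve weak recovery whenever $n\,\mathbb E(1-2P_{ij})^2\ge1+\varepsilon$. No algorithm can do so when this quantity is at most one (Corollary 2 and Theorem 2).

The idea is as follows. The Bethe Hessian gives an upper bound on the objective value of solutions that are uncorrelated with the truth. This bound is attained only by matrices built from its approximate null vectors. On an irregular graph those vectors are larger at some nodes than at others, which conflicts with $X_{ii}=1$. Our node factors equal these sizes and so remove the conflict. Once the bound is tight, any negative direction of the Bethe Hessian forces the optimum to correlate with the clusters.

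### 1.1. Related Work

**The basic relaxation.** Guédon and Vershynin (2016) obtain weak recovery within a constant factor of the threshold. Lelarge, Massoulié and Xu (2015) do the same for a weighted relaxation in the labeled model. Montanari and Sen (2016) approach the threshold as the degree tends to infinity. Our comparison between dense and sparse models follows their low-rank approximation and Lindeberg argument. Fan and Montanari (2017) bound the value of the relaxation on sparse random graphs by an Ihara–Bass dual witness and by local primal solutions. We use both ideas, and choose the weights so that the two bounds meet.

**Other algorithms at the threshold.** The threshold for labeled models was conjectured by Heimlicher, Lelarge and Massoulié (2012). It is attained by weighted nonbacktracking matrices (Stephan & Massoulié, 2022), whose spectral theorem we use. The Bethe Hessian was introduced for clustering by Saade, Krzakala and Zdeborová (2014).

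Robust algorithms reach the threshold using local-statistics constraints, for detection (Banks, Mohanty & Raghavendra, 2021), or using sum-of-squares (Ding et al., 2021). Others use the Bethe Hessian together with long nonbacktracking walks (Mohanty, Raghavendra & Wu, 2024); see also Hopkins et al. (2026). Our test vectors are walk sums of the planted labels, as are those of Mohanty et al.

Thus efficient recovery at the threshold is known in the standard regimes. What is new is that the basic relaxation attains it with local weights, uniformly over uncertainty distributions.

## 2. Problem Setup and Algorithms

### 2.1. Model

Fix $r\ge2$, and let $x_1,\dots,x_n$ be independent and uniform in $[r]$. The error probabilities $P_{ij}\in[0,\frac12]$, $i<j$, are i.i.d. with a known law $\mathbb Q_n$, independent of $x$. The observation $A_{ij}$ is $\mathbf 1\{x_i=x_j\}$, flipped independently with probability $P_{ij}$. We see $A$ and $P$.

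It costs nothing to be more general. Each pair carries an observation, and given $x$ these are independent, with law $\mathbb P_1$ within clusters and $\mathbb P_0$ across clusters. Both laws may depend on $n$. In the model above, the observation is $(P_{ij},A_{ij})$. Define
$$
\bar{\mathbb P}=\frac{\mathbb P_1+(r-1)\mathbb P_0}{r},\qquad
\varphi=\frac{d\mathbb P_1-d\mathbb P_0}{r\,d\bar{\mathbb P}},\qquad
\lambda=n\,\bar{\mathbb E}\varphi^2 .
$$
Then $|\varphi|\le1$ and $\bar{\mathbb E}\varphi=0$. The Kesten–Stigum threshold is $\lambda=1$. In the uncertainty model,
$$
\lambda=n\,\mathbb E\,I_r(P_{ij}),\qquad I_r(p)=\frac{(1-2p)^2}{r-1+(r-2)^2p(1-p)}. \tag{1}
$$

Represent the clusters by the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{r-1}$. Let $e_i$ be the vertex assigned to node $i$, let $U$ be the matrix with rows $e_i$, and put $X^*=UU^\top$.

An estimator $y\in\{\pm1\}^n$ achieves *weak recovery* if
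$$\liminf_{n\to\infty}\frac1n\,\mathbb E\Big\|\sum_i y_ie_i\Big\|>0 .$$
For $r=2$ this is the usual overlap. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2. Our Algorithm

Start from a real *score* $w_{ij}$, obtained by applying the same, possibly randomized, function independently to each observation. Fix a number $\eta>0$ and an integer $R\ge1$. Call a pair *strong* if $|w_{ij}|>\eta$ and *weak* otherwise. The node factors $s_i>0$ are given by
$$
s_i^2=\min\Big\{R,\ \sum_{\pi}\prod_{\{k,l\}\in\pi}w_{kl}^2\Big\}. \tag{2}
$$
Here $\pi$ ranges over nonbacktracking walks from $i$ that have length at most $R$ and use only strong pairs. The empty walk is included, so $1\le s_i^2\le R$. These sums are computed by $R$ rounds of message passing.

We solve
$$
\max_X\ \sum_{i\ne j}s_is_j\,\frac{w_{ij}}{1-w_{ij}^2}\,X_{ij}
\qquad\text{s.t.}\quad X\succeq0,\quad X_{ii}=1\ \ \forall i. \tag{3}
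$$
To round a solution, put $S=\operatorname{diag}(s_i)$ and draw $g\sim N(0,SXS)$. Then draw independent signs $y_i$ whose means are $g_i/L$ clipped to $[-1,1]$, where $L$ is a large constant.

## 3. Theoretical Guarantees

Proofs are in the appendix.

### 3.1. Main Theorem

**Theorem 1.** *Fix $r\ge2$, $\kappa\in(0,1)$, $\sigma\in(0,1]$ and $1<\gamma_0\le\Gamma$. There are constants $\eta,R,L,c>0$, depending only on these, with the following property. Suppose that for all large $n$ the score satisfies*
$$|w|\le\kappa,\qquad \bar{\mathbb E}w=0,\qquad n\,\bar{\mathbb E}w^2=1, \tag{4}$$
$$\gamma:=\frac nr(\mathbb E_1w-\mathbb E_0w)\in[\gamma_0,\Gamma], \tag{5}$$
$$\mathbb P_h\big(|w|\ge\sigma/\sqrt n\big)\ge\tfrac12\qquad(h=0,1). \tag{6}$$
*Then w.h.p. every feasible $X$ whose objective in (3) is within $cn$ of the optimum satisfies*
$$\langle SXS,X^*\rangle\ge cn^2. \tag{7}$$
*Rounding any such solution achieves weak recovery.*

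**Remark 1.** The essential condition is $\gamma>1$. Condition (6) is a noise floor, which can be arranged at an arbitrarily small cost in $\gamma$. Nothing is assumed about the number of pairs that carry information.

### 3.2. Optimal Weighting

Since $\gamma=n\bar{\mathbb E}[w\varphi]\le\sqrt\lambda$, the best score for Theorem 1 is proportional to $\varphi$, apart from the noise floor. Given $\varepsilon>0$, set $\sigma^2=\varepsilon/(2+2\varepsilon)$ and
$$
w_{ij}=\sqrt{\frac{1-\sigma^2}{\lambda}}\;\varphi_{ij}+\frac{\sigma}{\sqrt n}\,\zeta_{ij}, \tag{8}
$$
where the $\zeta_{ij}$ are independent random signs. When $\lambda$ exceeds a large constant $\Lambda=\Lambda(r)$, we instead take $S=I$ and use the plain coefficients $\varphi_{ij}/\sqrt\lambda$ in (3).

**Corollary 1.** *Fix $r\ge2$ and $\varepsilon>0$. For any sequence of laws $(\mathbb P_0,\mathbb P_1)$ with $\lambda\ge1+\varepsilon$, these weights give the conclusions of Theorem 1. The constants depend only on $r$ and $\varepsilon$.*

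For two clusters the weights need not depend on $A$. Replace (8) by $w_{ij}=t_{ij}(2A_{ij}-1)$, and define
$$
t_{ij}=\Big(\frac{(1-\sigma^2)(1-2P_{ij})^2}{\lambda}+\frac{\sigma^2}{n}\Big)^{1/2},
\qquad B_{ij}=\frac{s_is_j\,t_{ij}}{1-t_{ij}^2}. \tag{9}
$$
If $\lambda>\Lambda$, take $B_{ij}=(1-2P_{ij})/\sqrt\lambda$. Because (2) involves only $w^2$, the matrix $B$ is a function of $P$ alone.

With $Y=(X+\mathbf 1\mathbf 1^\top)/2$, program (3) becomes
$$
\max_Y\ \sum_{i\ne j}B_{ij}(2A_{ij}-1)Y_{ij}\qquad\text{s.t.}\quad 2Y-\mathbf 1\mathbf 1^\top\succeq0,\quad Y_{ii}=1. \tag{10}
$$
The constraints imply $0\le Y_{ij}\le1$. So (10) is the weighted program of Chen et al. (2014), with their convex set taken to be the standard one for two clusters.

**Corollary 2.** *Let $r=2$, and let $\mathbb Q_n$ be any laws with $n\,\mathbb E(1-2P_{ij})^2\ge1+\varepsilon$. Then (10), with the weights above and followed by rounding, achieves weak recovery. This remains true if an adversary who sees $x$, $P$ and $A$ flips up to $c'n$ observations, where $c'=c'(\varepsilon)>0$.*

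The matching lower bound follows from the information-percolation inequality of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). We record it for completeness.

**Theorem 2.** *If $r=2$ and $\limsup n\,\mathbb E(1-2P_{ij})^2\le1$, no estimator achieves weak recovery.*

### 3.3. Consequences

**The power of knowledge.** For $r=2$, an observer who does not see $P$ faces the uniform error probability $\mathbb EP_{ij}$. The exact thresholds with and without knowledge of $P$ are therefore
$$n\,\mathbb E(1-2P_{ij})^2=1\qquad\text{and}\qquad n\,(1-2\,\mathbb EP_{ij})^2=1,$$
and (10) attains both.

**The sparse block model.** Suppose edges appear with probability $a/n$ within clusters and $a'/n$ across them, for constants $a,a'$. The edges alone contribute $(a-a')^2/\big(r(a+(r-1)a')\big)$ to $\lambda$. Hence (3) achieves weak recovery whenever
$$(a-a')^2>r\big(a+(r-1)a'\big),$$
with no assumption that the degree is large.

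## 4. Resource Allocation in Graph Clustering

Suppose error probability $p$ costs $M(p)$, where $M(\frac12)=0$ and $M>0$ elsewhere. Impose a fixed budget $n\,\mathbb EM(P_{ij})\le\beta$, and put
$$\beta^*=\inf_{p<1/2}\frac{M(p)}{I_r(p)} .$$

**Corollary 3.** *If $\beta>\beta^*$, some i.i.d. allocation supported on $\frac12$ and one other value lets (3) achieve weak recovery. If $r=2$ and $0<\beta\le\beta^*$, no i.i.d. allocation permits weak recovery by any method.*

Take the cost $M(p)=1/p-2$, which is Model 2 of Chen et al. (2014). With $u=p/(1-2p)$ one finds $M/I_r=r^2(1+u)+(r-1)/u$. Therefore
$$
\beta^*=r\big(r+2\sqrt{r-1}\big),\qquad\text{attained at}\qquad p^*=\frac{\sqrt{r-1}}{r+2\sqrt{r-1}} .
$$
For $r=2$ this confirms their choice $p=\frac14$ at the level of the exact threshold. As $r$ grows, our guarantee favors more accurate measurements.

## 5. Conclusion

The basic semidefinite relaxation reaches the Kesten–Stigum threshold once its weights account for the reliability of each node's neighborhood.

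Our results concern weak recovery, and we do not claim that the overlap is optimal. Information-theoretic optimality is claimed only for $r=2$. For $r\ge3$, the weights depend on $A$, and (3) omits the constraint $X_{ij}\ge-1/(r-1)$. We have not shown that the node factors are necessary.

## Appendix A. Proof of Theorem 1

Constants $C$ depend only on $r,\kappa,\sigma,\gamma_0,\Gamma$, unless other arguments are shown. In particular they do not depend on $\eta$ or $R$. All estimates are uniform in $n$ and in the law of the score.

Put $J_{ij}=w_{ij}/(1-w_{ij}^2)$, $J_{ii}=0$ and $K=4(r-1)\Gamma$. Maximizing over the feasible set of (3), define
$$
\Phi=\max_X\langle J,SXS\rangle,\qquad \Phi'=\max_X\Big\langle J-\frac KnX^*,\,SXS\Big\rangle .
$$
We will show that $\Phi-\Phi'$ is at least a constant times $n$.

### A.1. Reduction to a sparse graph

By (4) and (5),
$$n\,\mathbb E[w_{ij}\mid x]=(r-1)\gamma X^*_{ij},\qquad n\,\mathbb E_hw^2\le r .$$
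So $\mathbb P_h(|w|>\eta)\le r/(n\eta^2)$. Together with (6), this gives for large $n$
$$
n\,\mathbb E_h[w^2;|w|\le\eta]\ge\sigma^2/3,\qquad n\,\big|\mathbb E_h[w;|w|\le\eta]\big|\le r(\Gamma+1/\eta).
$$
Let $\eta'=\sigma^2/\big(3r(\Gamma+1/\eta)\big)\le\eta$. The first two moments $m_1,m_2$ of $w$ under $\mathbb P_h(\cdot\mid|w|\le\eta)$ then satisfy $\eta'|m_1|\le m_2\le\eta'^2$ for large $n$. Hence there is a law on $\{0,\pm\eta'\}$ with the same two moments.

Define the *sparse model* by keeping $x$ and the strong scores, and redrawing each weak score independently from this law. It satisfies (4) and (5) with the same $\gamma$, provided $\eta\le\kappa$. It has the same matrix $S$. Its nonzero scores form a graph of mean degree at most $\eta'^{-2}$.

**Lemma 1.** *Given $R$ and $\delta>0$, if $\eta$ is small enough then w.h.p. each of $\Phi,\Phi'$ differs between the two models by at most $\delta n$.*

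*Proof.* Let $\|N\|_G$ be the supremum of $|\sum N_{ij}\langle u_i,v_j\rangle|$ over Hilbert space vectors of norm at most one.

Given $x$, in either model, the entries $J_{ij}$, $i<j$, are independent and bounded, with means and variances of size at most $C/n$. Bernstein's inequality, a union bound over the $4^n$ pairs of sign vectors, and Grothendieck's inequality give $\|J\|_G\le Cn$ w.h.p. Thus both objective matrices, $N=SJS$ and $N=S(J-KX^*/n)S$, have $\|N\|_G\le CRn$.

*Discretization.* Fix $\epsilon>0$. Choose $k$ and a finite subset $T$ of the unit sphere of $\mathbb R^k$ so that $\mathbb E\operatorname{dist}(q,T)^2\le\epsilon^2$ for $q\sim N(0,I_k/k)$.

Take unit vectors $u_i$ realizing an optimal $X$. Apply one Gaussian matrix to all of them to get $q_i\sim N(0,I_k/k)$ with $\mathbb E\langle q_i,q_j\rangle=X_{ij}$. Let $\pi_i\in T$ be nearest to $q_i$. Viewing $q_i,\pi_i$ as vectors in $L^2$,
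$$\Big|\sum N_{ij}\big(\mathbb E\langle\pi_i,\pi_j\rangle-X_{ij}\big)\Big|\le2\epsilon\|N\|_G .$$
So the optimum is within $2\epsilon CRn+n\vartheta^{-1}\log|T|$ of
$$
\Psi=\vartheta^{-1}\log\sum_{\pi\in T^n}\exp\Big(\vartheta\sum N_{ij}\langle\pi_i,\pi_j\rangle\Big).
$$
Choose $\epsilon$, and then $\vartheta$, to make this error at most $\delta n/4$.

*Replacement.* Condition on $x$, the set of strong pairs and their scores. This fixes $S$. The first three derivatives of $\Psi$ in one entry $J_{ij}=J_{ji}$ are bounded by $C(R,\vartheta)$.

Since $|J_{ij}-w_{ij}|\le C|w_{ij}|^3$, the first two moments of a weak entry $J_{ij}$ differ between the models by at most $C\eta/n$. Its third absolute moment is at most $C\eta/n$ in both. Replacing entries one at a time and using Taylor's formula, the conditional means of $\Psi$ differ by at most $C(R,\vartheta)\eta n$. By the Efron–Stein inequality, the conditional variances are $O(n)$. Taking $\eta$ small finishes the proof. ∎

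In Sections A.2–A.5 we work in the sparse model.

### A.2. The Bethe Hessian

For $|\rho|\le1$ define
$$
(H_\rho)_{ii}=1+\sum_j\frac{\rho^2w_{ij}^2}{1-\rho^2w_{ij}^2},\qquad
(H_\rho)_{ij}=-\frac{\rho w_{ij}}{1-\rho^2w_{ij}^2}\quad(i\ne j).
$$
Write $H=H_1$ and $d_i=\sum_jw_{ij}^2$. If the rows of a matrix $V$ have norms $s_i$, then
$$
\langle J,VV^\top\rangle=\Phi_0-\langle H,VV^\top\rangle,\qquad \Phi_0:=\sum_iH_{ii}s_i^2. \tag{11}
$$
For $\frac12\le|\rho|\le1$, direct subtraction gives
$$
H=\rho^{-1}H_\rho+\Delta,\qquad|\Delta_{ii}|\le C(1+d_i),\qquad|\Delta_{ij}|\le Cw_{ij}^2\quad(i\neq j). \tag{12}
$$

Let $\mathcal B$ be the weighted nonbacktracking matrix. It is indexed by directed edges, with entries $\mathcal B_{(i,j),(k,l)}=w_{kl}\mathbf 1\{j=k,\,l\ne i\}$. We use two published results.

**Fact A** (Watanabe & Fukumizu, 2009). $\det(I-\rho\mathcal B)=\det H_\rho\prod_{i<j}(1-\rho^2w_{ij}^2)$.

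**Fact B** (a special case of Stephan & Massoulié, 2022, Theorem 1). *Consider independent edges, present with probabilities $O(1/n)$, with independent weights bounded by one. Suppose the matrix of second moments has spectral radius $1+o(1)$. Suppose the matrix of means has fixed rank $k$, its nonzero eigenvalues lie in a fixed compact subset of $(1,\infty)$, and the corresponding unit eigenvectors have entries $O(n^{-1/2})$. Then w.h.p. $\mathcal B$ has $k$ eigenvalues within $o(1)$ of these, and all its other eigenvalues have modulus at most $1+o(1)$.*

Given $x$, the cluster sizes are w.h.p. $n/r+o(n)$. The mean matrix, with its diagonal filled in by the same formula, is $(r-1)\gamma X^*/n$. It has rank $r-1$, and its nonzero eigenvalues are $\gamma+o(1)$, with eigenvectors constant on clusters. The second-moment matrix has row sums $1+o(1)$. So Fact B applies.

**Lemma 2.** *Fix $\rho\in(0,1)$. W.h.p. $H_\rho$ has at most $r-1$ negative eigenvalues, and $H\preceq C\operatorname{diag}(1+d_i)$.*

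*Proof.* By Facts A and B, the function $u\mapsto\det H_u$ has at most $r-1$ zeros in $[0,\rho]$, counted with multiplicity, and none in $[-\frac12,0]$. We have $H_0=I$, and the nullity of $H_u$ is at most the order of the zero at $u$. Continuity of eigenvalues gives the first claim, and also $H_{-1/2}\succ0$. Then (12) with $\rho=-\frac12$ gives $H\preceq\Delta\preceq C\operatorname{diag}(1+d_i)$. ∎

### A.3. The local tree and a planted vector

Neighborhoods in the sparse model are approximated by the following tree. The root $o$ has a uniform label. The children of a node that have a given label form a Poisson process of edge weights. Its intensity is $n/r$ times the corresponding law of $w$, restricted to $w\neq0$.

Write $\int\cdot\,d\mu$ for integration against the intensity of the children $k$ of $o$, and let $\chi=\langle e_o,e_k\rangle$. Then
$$
\int w^2d\mu=1,\qquad\int w\,e_k\,d\mu=\gamma e_o,\qquad\int w\chi\,d\mu=\gamma. \tag{13}
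$$
Recall that the $p$-th cumulant of a Poisson sum $\sum_kf_k$ is $\int\mathbb Ef^p\,d\mu$. In particular $\mathbb E d_o^p\le C(p)$.

We use the standard local law of large numbers. Let $F(i)$ depend on a ball of fixed radius around $i$ and be bounded by a polynomial in the size of that ball. Then, for fixed $\eta$,
$$\frac1n\sum_iF(i)-\mathbb EF(o)\to0\quad\text{in probability}. \tag{14}$$
Indeed, two such balls couple to independent trees with probability $1-o(1)$, and their sizes have bounded moments. Both facts use only the bound on the mean degree.

Fix $\rho\in[\frac12,1)$ and put $b=1-\rho\gamma$. On the graph or the tree, let $a_j(i)$ be the sum, over nonbacktracking walks of length $j$ from $i$, of the product of the scores times the vector $e$ at the endpoint. Set
$$z_i^{(\ell)}=b\sum_{j<\ell}\rho^ja_j(i)+\rho^\ell a_\ell(i).$$

**Lemma 3.** *On the tree, $z_o^{(\ell)}$ converges in every $L^p$ to a limit $z_o$. The limiting field satisfies*
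$$\mathbb E[z_o\mid x_o]=e_o,\qquad (H_\rho z)_o=be_o,$$
$$\mathbb E\|z_o\|^p\le C(p,\rho),\qquad\mathbb E\|(Hz)_o\|^2\le C(\rho),$$
$$
\mathbb E\langle z_o,(Hz)_o\rangle\le1-\gamma+\frac{2(1-\rho)}{1-\kappa^2}. \tag{15}
$$
*For fixed $\eta$, $(Hz^{(\ell)})_o$ and $(H_\rho z^{(\ell)})_o$ converge in $L^2$ to $(Hz)_o$ and $(H_\rho z)_o$, uniformly in $n$.*

*Proof.* We have $z_o^{(0)}=e_o$ and
$$z_o^{(\ell)}=be_o+\rho\sum_kw_{ok}\,\xi_k^{(\ell-1)},$$
where $\xi_k$ is the same quantity computed in the subtree of $k$. By (13), its conditional mean is $e_o$ for every $\ell$. The increments are conditionally centered, so $\mathbb E\|z_o^{(\ell)}-z_o^{(\ell-1)}\|^2=\rho^{2\ell}$. The $L^2$ limit therefore exists. Its second moment $v=\mathbb E\|z_o\|^2$ satisfies $v=1+\rho^2v$.

For $p\ge2$, consider one coordinate of $z_o^{(\ell)}$, given $x_o$. Its $p$-th cumulant is bounded in absolute value by $\rho^p$ times the largest absolute value of a conditional $p$-th moment at depth $\ell-1$. A $p$-th moment is the $p$-th cumulant plus a polynomial in lower cumulants. Induction on $p$ thus bounds all moments uniformly in $\ell$. Interpolation gives convergence in every $L^p$.

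For a child $k$ with edge weight $w$, let $\xi'$ be the root value computed without the branch of $k$. Then
$$z_o=\xi'+\rho w\xi_k,\qquad z_k=\xi_k+\rho w\xi'. \tag{16}$$
By Mecke's formula for Poisson processes, in sums over $k$ we may treat $\xi'$ and $\xi_k$ as independent given the two labels and $w$. Each has the conditional law of a root value. The finite-depth form of (16), with Hölder's inequality and the bound on the mean degree, gives the last assertion of the lemma.

From (16), $z_k-\rho wz_o=(1-\rho^2w^2)\xi_k$. Hence
$$(H_\rho z)_o=z_o-\rho\sum_kw_{ok}\xi_k=be_o .$$
The same identity gives $\|z_k\|\le\|\xi_k\|+\|z_o\|$. By (12),
$$\|(Hz)_o\|\le2|b|+C(1+d_o)\|z_o\|+C\sum_kw_{ok}^2\|\xi_k\| ,$$
which is bounded in $L^2$ by $C(\rho)$.

Finally, given the labels and $w$, (16) yields
$$
\mathbb E\|z_o\|^2=v(1+\rho^2w^2)+2\rho w\chi,\qquad
\mathbb E\langle z_o,z_k\rangle=\chi(1+\rho^2w^2)+2\rho wv .
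$$
Substitute these into
$$\mathbb E\langle z_o,(Hz)_o\rangle=v+\int\frac{w^2\,\mathbb E\|z_o\|^2-w\,\mathbb E\langle z_o,z_k\rangle}{1-w^2}\,d\mu .$$
Using $v=1/(1-\rho^2)$ and (13), the right side equals
$$
1-\gamma+\int\frac{\frac{1-\rho}{1+\rho}\,w^2-(1-\rho)^2w^3\chi}{1-w^2}\,d\mu .
$$
This implies (15). ∎

### A.4. An upper bound for $\Phi'$

**Lemma 4.** *For any fixed $\eta,R$ and $\delta>0$, w.h.p. $\Phi'\le\Phi_0+\delta n$.*

*Proof.* W.h.p. $\sum_{ij}|w_{ij}|\le\sum_id_i/\eta'\le2n/\eta'$. So the entries of $H-H_\rho$ have absolute sum at most $C(1-\rho)n/\eta'$. Choose $\rho<1$ so that $\rho\gamma_0>1$ and $R$ times this sum is at most $\delta n/2$. Then $b$ is negative and bounded away from zero.

Let $Z$ have rows $z_i^{(\ell)}$, and fix a small $\epsilon>0$. By Lemma 3 and (14), for large $\ell$, w.h.p.
$$
\|H_\rho Z-bU\|_F^2\le\epsilon^2n,\qquad \frac{Z^\top U}{n}=\frac{I}{r-1}+o(1),\qquad\|Z\|_F^2\le C(\rho)n .
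$$
For small $\epsilon$ it follows that
$$Z^\top H_\rho Z\preceq-\frac{|b|n}{2(r-1)}I .$$

By Lemma 2, $H_\rho$ is nonnegative on the $H_\rho$-orthogonal complement of the columns of $Z$. Otherwise it would be negative definite on a subspace of dimension $r$. Decomposing any $u\in\mathbb R^n$ accordingly,
$$
\begin{aligned}
u^\top H_\rho u&\ge(Z^\top H_\rho u)^\top(Z^\top H_\rho Z)^{-1}(Z^\top H_\rho u)\\
&\ge-\frac{4(r-1)|b|}{n}\,u^\top X^*u-\frac{4(r-1)\epsilon^2}{|b|}\|u\|^2 .
\end{aligned}
$$
Sum this over the columns of $V$, where $VV^\top=SXS$, and use $|b|\le\Gamma$ and $\|V\|_F^2\le Rn$. For small $\epsilon$ we get
$$\Big\langle H+\frac KnX^*,\,VV^\top\Big\rangle\ge-\delta n .$$
Now apply (11). ∎

### A.5. A lower bound for $\Phi$

The next lemma is the reason for the choice (2). Let $\tau=\int_{|w|\le\eta}w^2d\mu\in[\sigma^2/3,1]$. For $m\ge2$, let $G_{ij}$ be $(m\tau)^{-1/2}$ times the sum of the score products over nonbacktracking walks from $i$ to $j$ of length less than $m$. The matrix $G$ is symmetric. Denote its rows by $G_i$.

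**Lemma 5.** *On the tree, $\mathbb E\|G_o\|^2\le C$ and $\mathbb E\|HG_o\|^2\le C/m$. Given $\delta>0$, if $m$, $R$ and $1/\eta$ each exceed a constant $C(\delta)$, then*
$$\mathbb E\big(\|G_o\|^2-s_o^2\big)^2\le\delta^2 .$$

*Proof.* Let $\Theta_u$ be the product of the scores on the path from $o$ to $u$, and let $W_j=\sum_{|u|=j}\Theta_u^2$. Then $\mathbb EW_j=1$ and
$$\|G_o\|^2=\frac1{m\tau}\sum_{j<m}W_j .$$
This gives the first bound.

Apply $H$ to the vector $\Theta_u\mathbf 1\{|u|<m\}$. Direct substitution gives:

- the value $1$ at $o$;
- the value $\Theta_u\sum_kw_{uk}^2/(1-w_{uk}^2)$ at depth $m-1$, where $k$ ranges over the children of $u$;
- the value $-\Theta_u/(1-w^2)$ at depth $m$, where $w$ is the score of the edge to the parent;
- zero elsewhere.

Each part has expected squared norm at most $C$. This gives the second bound.

Since $\int w^4d\mu\le\kappa^2$, we have $\mathbb E(W_j-W_{j-1})^2\le\kappa^{2j}$. So $W_j$ converges in $L^2$ to a limit $W$, and $\|G_o\|^2\to W/\tau$ in $L^2$ at a uniform rate. The limit satisfies $W=\sum_kw_{ok}^2W^{(k)}$, where superscripts refer to subtrees. The cumulant argument of Lemma 3, with $\int w^{2p}d\mu\le\kappa^{2p-2}$, gives $\mathbb EW^3\le C$.

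Let $N_j$ be the sum in (2) over strong walks of length at most $j$, with $N_{-1}=0$. Put $D_j=W-\tau N_j$. Then
$$
D_j=\Big(\sum_{k\text{ weak}}w_{ok}^2W^{(k)}-\tau\Big)+\sum_{k\text{ strong}}w_{ok}^2D_{j-1}^{(k)} .
$$
The two terms are independent, and the first is centered. Therefore $\mathbb ED_j=(1-\tau)^{j+1}$ and
$$\mathbb ED_j^2\le(1-\tau)^{2j+2}+C\eta^2+\kappa^2\,\mathbb ED_{j-1}^2 .$$
Thus $\mathbb ED_R^2$ is uniformly small for large $R$ and small $\eta$.

Finally, $s_o^2=\min(R,N_R)$ gives
$$|W/\tau-s_o^2|\le|D_R|/\tau+(W/\tau-R)_+ ,$$
and the last term has second moment at most $C/R$. ∎

**Lemma 6.** *There is $c_1>0$, depending only on the constants in Theorem 1, such that for all sufficiently large $R$ and $1/\eta$, w.h.p. $\Phi\ge\Phi_0+4c_1n$.*

*Proof.* Put $c_0=(\gamma_0-1)/4$. Fix $\rho$, independently of $\eta$ and $R$, so that the right side of (15) is at most $-2c_0$.

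Let $\alpha\in(0,1)$ be a small constant to be chosen. Apply Lemma 5 with $\delta=\alpha^2$ and $m\ge\alpha^{-4}$. Let $Z$ have rows $Z_i=z_i^{(\ell)}$, with $\ell$ large; it may depend on $\eta$. By Lemmas 3 and 5, (14) and Cauchy–Schwarz, w.h.p.
$$
\langle H,ZZ^\top\rangle\le-c_0n,\qquad\|HZ\|_F^2\le Cn,\qquad\sum_i(1+d_i)\|Z_i\|^4\le Cn,
$$
$$
\|G\|_F^2\le Cn,\qquad\|HG\|_F^2\le C\alpha^4n,\qquad\sum_i(1+d_i)\big|\|G_i\|^2-s_i^2\big|\le C\alpha^2n .
$$

Let $V_0=[\,G\ \ \sqrt\alpha\,Z\,]$. Rescale its $i$-th row to have norm $s_i$, replacing a zero row by any vector of that norm. Call the result $V=V_0+F$. Since $s_i\ge1$,
$$
\|F_i\|=\Big|\sqrt{\|G_i\|^2+\alpha\|Z_i\|^2}-s_i\Big|\le\frac\alpha2\|Z_i\|^2+\big|\|G_i\|^2-s_i^2\big|^{1/2}.
$$
Hence $\sum_i(1+d_i)\|F_i\|^2\le C\alpha^2n$. Expanding, and using Lemma 2 for the last term,
$$
\begin{aligned}
\langle H,VV^\top\rangle&\le\|HG\|_F\|G\|_F+\alpha\langle H,ZZ^\top\rangle+2\|HV_0\|_F\|F\|_F+\langle H,FF^\top\rangle\\
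&\le(-c_0\alpha+C\alpha^{3/2})\,n .
\end{aligned}
$$
The constant $C$ does not depend on $\alpha$. Choose $\alpha$ with $C\sqrt\alpha\le c_0/2$, and put $c_1=c_0\alpha/8$. The matrix $S^{-1}VV^\top S^{-1}$ is feasible, so (11) completes the proof. ∎

### A.6. Conclusion of the proof

Fix $R$ as in Lemma 6. Then take $\eta$ small enough for Lemma 6 and for Lemma 1 with $\delta=c_1/2$.

By Lemmas 4 and 6, $\Phi-\Phi'\ge3c_1n$ w.h.p. in the sparse model. Hence $\Phi-\Phi'\ge2c_1n$ w.h.p. in the original model. If $\langle J,SXS\rangle\ge\Phi-c_1n$, then
$$\frac Kn\langle X^*,SXS\rangle\ge\langle J,SXS\rangle-\Phi'\ge c_1n .$$
This proves (7) with $c=c_1/K$.

For the rounding, condition on the data, the labels and a solution satisfying (7). Then
$$\mathbb E\Big\|\sum_ig_ie_i\Big\|^2=\langle SXS,X^*\rangle\ge cn^2 .$$
Each $g_i$ has variance at most $R$. So for large $L$, clipping $g_i$ to $[-L,L]$ changes it by at most $\sqrt c/2$ in $L^2$. The triangle inequality and Jensen's inequality give
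$$\mathbb E\Big\|\sum_iy_ie_i\Big\|^2\ge\frac{cn^2}{4L^2}.$$
Since $\|\sum_i y_ie_i\|\le n$, its expectation is at least $cn/(4L^2)$. ∎

## Appendix B. Remaining Proofs

**Proof of Corollary 1.** Suppose first that $\lambda\le\Lambda$. The score (8) is centered and has $n\bar{\mathbb E}w^2=1$. For large $n$,
$$|w|\le(1+\varepsilon)^{-1/2}+n^{-1/2}\le(1+\varepsilon/2)^{-1/2}.$$
Its signal is $\gamma=\sqrt{(1-\sigma^2)\lambda}$, which lies in $[\sqrt{1+\varepsilon/2},\sqrt\Lambda]$. With probability at least $\frac12$ we have $\zeta\varphi\ge0$, which gives (6). So Theorem 1 applies.

For $\lambda>\Lambda$ we use the argument of Guédon and Vershynin (2016). Let $N_{ij}=\varphi_{ij}/\sqrt\lambda$ for $i\ne j$, and $N_{ii}=0$. Then
$$\mathbb E[N\mid x]=(r-1)\sqrt\lambda\,(X^*-I)/n .$$
As in Lemma 1, $\|N-\mathbb E[N\mid x]\|_G\le C_0(r)n$ w.h.p.

Compare $X^*$ with any feasible $X$ within $n$ of the optimum. Since $X^*$ has rank at most $r-1$ and trace $n$, we have $\|X^*\|_F^2\ge n^2/(r-1)$, and so
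$$\langle X,X^*\rangle\ge\frac{n^2}{r-1}\Big(1-\frac{2C_0+1}{\sqrt\lambda}\Big).$$
Take $\Lambda=(4C_0+2)^2$. The rounding argument is unchanged. ∎

**Proof of Corollary 2.** The case $\lambda>\Lambda$ is covered above. Otherwise, the score in (9) satisfies (4) with $\kappa=(1+\varepsilon)^{-1/2}$ for large $n$, and it satisfies (6) surely. Its signal $\gamma=n\,\mathbb E[t(1-2P)]$ lies between $\sqrt{(1-\sigma^2)\lambda}$ and $\sqrt\lambda$. So Theorem 1 applies.

In both cases the weights are bounded by a constant $C(\varepsilon)$ and do not depend on $A$. Flipping $c'n$ observations therefore changes the objective of (3) by at most $4C(\varepsilon)c'n$ at every feasible point. For small $c'$, the corrupted optimum is within $cn$ of optimal for the uncorrupted objective, so (7) holds. ∎

**Proof of Theorem 2.** Here $e_i\in\{\pm1\}$. Given $P$, open each pair $\{k,l\}$ independently with probability $(1-2P_{kl})^2$. Theorem 3.6 in the arXiv version of Abbe and Boix-Adserà (2020) states that the mean of $\mathbb E[e_ie_j\mid A,P]^2$, given $P$, is at most the probability that $i$ and $j$ are joined by open pairs.

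After averaging over $P$, the open pairs form the random graph $G(n,\lambda/n)$. When $\limsup\lambda\le1$, two given nodes are connected with probability $o(1)$. So every estimator satisfies
$$\mathbb E\Big(\sum_iy_ie_i\Big)^2\le n+\sum_{i\ne j}\mathbb E\big|\mathbb E[e_ie_j\mid A,P]\big|=o(n^2).\qquad∎$$

**Proof of Corollary 3.** If $\beta>\beta^*$, choose $p<\frac12$ with $M(p)/I_r(p)<\beta$. Give each pair error probability $p$ with probability $\beta/(nM(p))$, and $\frac12$ otherwise. By (1), $\lambda=\beta I_r(p)/M(p)>1$, so Corollary 1 applies.

If $0<\beta\le\beta^*$, every admissible allocation has $\lambda\le\beta/\beta^*\le1$. For $r=2$, Theorem 2 applies. ∎
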